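# Escaping Saddle Points Privately Without a Hessian Lipschitz Bound Takes Linearly Many Samples in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Differentially Private Trust Region method of Wang and Xu finds a second-order stationary point of a non-convex empirical risk. For prescribed tolerances, its sample complexity is linear in the dimension $p$ and polynomial in the Hessian Lipschitz constant $\rho$. Later methods reduced $p$ to $\sqrt p$ but kept the dependence on $\rho$. We show that $\rho$ can be removed instead, and that the two improvements cannot be combined. Consider twice continuously differentiable, $G$-Lipschitz, $M$-smooth losses with a bounded initial gap. Let $\alpha$ be the gradient tolerance and $\gamma$ the curvature tolerance. We give an exponential-time $\epsilon$-private method that uses $\tilde O(\frac p\epsilon(\frac G\alpha+\frac M\gamma))$ samples, whatever $\rho$ is. Our main result is that every $(\epsilon,\delta)$-private algorithm for this class needs $\Omega(\frac{pM}{\gamma\epsilon})$ samples, when $p$ is large, $\epsilon\le1$, $\delta\le\epsilon/(200p^2)$ and $\gamma/M$ is below an absolute constant. For fixed parameters, escaping saddle points therefore takes $\Theta(p/\epsilon)$ samples, while first-order stationarity is known to take only $\tilde O(\sqrt p/\epsilon)$. We also show that exponentially many oracle queries are necessary for this class, even without privacy. Our hard losses have a finite but enormous $\rho$, so the optimal rate for moderate $\rho$ is not settled here.

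**Keywords:** Differential Privacy · Empirical Risk Minimization · Saddle Points · Lower Bounds

## 1 Introduction

A model fitted to personal records can disclose those records. Differential privacy (DP) [9] limits such disclosure, at the price of a larger sample. For models with many parameters, the main question is how this price grows with the dimension. We study it for Empirical Risk Minimization (ERM).

**Definition 1 (DP-ERM).** *Let $\ell$ be a loss function and $D=(x_1,\dots,x_n)$ a dataset from a universe $\mathcal X$. DP-ERM asks for a differentially private algorithm that approximately optimizes, over $w\in\mathbb R^p$, the empirical risk*
$$L(w,D)=\frac1n\sum_{j=1}^n\ell(w,x_j).$$

For non-convex losses, the answer depends on what is meant by optimizing. A point with a small gradient can be found from about $\sqrt p$ samples [2]. An approximate global minimizer of a Lipschitz loss requires about $p$ samples [12]. Between these two goals lies a second-order stationary point (SOSP), where the gradient has norm at most $\alpha$ and no Hessian eigenvalue is below $-\gamma$.

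Wang and Xu [24] proposed the DP-Trust Region method (DP-TR) for this goal. They assume a $\rho$-Lipschitz Hessian, set $\gamma=\sqrt{\rho\alpha}$, and obtain sample complexity $\tilde O(p/(\alpha^{1.75}\epsilon))$. They note that their results extend to independent tolerances, and they ask how far their bound can be improved.

For a prescribed pair $(\alpha,\gamma)$, the bound has two apparent weaknesses. Firstly, it is linear in $p$, because DP-TR perturbs a full Hessian matrix. Secondly, it is polynomial in $\rho$, because the method must be run at accuracy $\min\{\alpha,\gamma^2/\rho\}$. Yet $\rho$ has no effect on the sensitivity of either the gradient or the Hessian. Later work [11] removed the first weakness and matched the first-order rate of [2]. This suggests that escaping saddle points may cost nothing extra under privacy.

**Our Contributions:** We determine the dependence on the dimension when no bound on $\rho$ is assumed.

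1. We give an $\epsilon$-DP method with sample complexity $\tilde O(\frac p\epsilon(\frac G\alpha+\frac M\gamma))$ for $C^2$ losses that are $G$-Lipschitz and $M$-smooth. The constant $\rho$ does not appear, even in the logarithm (Theorems 1 and 2).
2. We prove that every $(\epsilon,\delta)$-DP algorithm for this class needs $\Omega(\frac{pM}{\gamma\epsilon})$ samples, for large $p$, $\epsilon\le1$, $\delta\le\epsilon/(200p^2)$ and $\gamma\le10^{-7}M$ (Theorem 3). The algorithm may have unlimited time, and only its final output has to be private. Thus the linear dependence on $p$ in [24] is optimal among bounds that are uniform in $\rho$. On this class, second-order stationarity is quadratically harder than first-order stationarity, up to logarithms.
3. We prove that no method for this class is scalable. In the same range of $p$ and $\gamma$, $e^{\Omega(p)}$ oracle queries are needed even without privacy (Theorem 4).

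All proofs are in the Supplementary Material, which follows the references.

## 2 Related Work

Private SOSPs were introduced in [23] and studied with second-order methods in [24, 13]. For $\gamma=\sqrt{\rho\alpha}$, Ganesh et al. [11] obtained sample complexity $\tilde O(\sqrt p/(\alpha^{1.5}\epsilon))$, and this rate was recently extended to minimax problems [25]. Lowy et al. [20] obtained $\tilde O(p^{2/3}/(\alpha\epsilon))$ in exponential time, given a bounded set containing a near-minimizer. Liu and Talwar [19] asked whether a private SOSP is harder to find than a first-order point, and improved the rate for the population risk. All these results assume a Lipschitz Hessian, and their bounds for a fixed $\gamma$ diverge as $\rho\to\infty$.

To our knowledge, the best published lower bound for SOSPs of the empirical risk under $(\epsilon,\delta)$-DP is inherited from first-order stationarity [2]. It grows like $\sqrt p$. The linear lower bound for global minimization [12] is a reduction from private selection [3, 22]. Such a reduction does not directly apply to SOSPs, since any flat region or shallow local minimum is a valid answer.

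Without privacy, the curvature lower bounds of [1] are polynomial in $\rho/\gamma$. For losses with only a Lipschitz gradient, Guan and So study a relaxed, Goldstein-type notion of SOSP. They give a randomized algorithm [14] and deterministic hardness results [15]. Theorem 4 concerns the unrelaxed notion and randomized algorithms. It is similar in spirit to the first-order hardness result of [16] for non-smooth functions.

Several of our tools are borrowed. The volume bound in Lemma 4 is the argument behind the Alexandrov–Bakelman–Pucci estimate [4]. The exponential mechanism was used for non-convex ERM in [11, 20]. Hidden chains are standard in oracle lower bounds [5]. We use the sup-convolution of Lasry and Lions [17], and our smoothing of corners resembles that of $q$-convex functions [6]. We also use the principle that a private algorithm cannot single out a chance coincidence in its sample [3, 7].

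## 3 Preliminaries

### 3.1 Differential Privacy

**Definition 2 (Differential Privacy [9]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if*
$$\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$$
*for every event $E$ and all datasets $D,D'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.*

**Lemma 1 (Group Privacy [10]).** *If $\mathcal A$ is $(\epsilon,\delta)$-DP and $D,D'$ differ in $g$ records, the inequality above holds with parameters $(g\epsilon,\ ge^{g\epsilon}\delta)$.*

**Lemma 2 (Exponential Mechanism [21]).** *Suppose that replacing one record changes $h(w,D)$ by at most $\beta$ for every $w$. Then sampling $w$ from a fixed finite list with probability proportional to $\exp(-\epsilon h(w,D)/(2\beta))$ is $\epsilon$-DP.*

### 3.2 Optimization

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

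**Assumption 1** A point $w^0$ and a number $\Delta>0$ are given with $L(w^0,D)-\inf_wL(w,D)\le\Delta$.

**Assumption 2** For every $x\in\mathcal X$, the function $\ell(\cdot,x)$ is $C^2$, with $\|\nabla\ell(w,x)\|\le G$ and $\|\nabla^2\ell(w,x)\|\le M$ for all $w$.

These are the assumptions of [24], with Lipschitz continuity of the Hessian weakened to continuity.

**Definition 3.** *A point $w$ is an $(\alpha,\gamma)$-SOSP of $F$ if $\|\nabla F(w)\|\le\alpha$ and $\lambda_{\min}(\nabla^2F(w))\ge-\gamma$.*

**Definition 4 (DP-SOSP).** *The sample complexity of DP-SOSP is the least $n$ with the following property. For every loss satisfying Assumption 2, some $(\epsilon,\delta)$-DP algorithm outputs an $(\alpha,\gamma)$-SOSP of $L(\cdot,D)$ with probability at least $2/3$, on every dataset $D$ of size $n$ satisfying Assumption 1.*

**Lemma 3 (Sard's Theorem [18]).** *Let $\Psi:\mathbb R^p\to\mathbb R^k$ be $C^\infty$. For almost every $y$, the differential of $\Psi$ is surjective at every point of $\Psi^{-1}(y)$.*

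## 4 Methodology

We first remove $\rho$ from the sample complexity. We then show that the resulting dependence on $p$ is necessary, both for the number of samples and for the number of queries.

### 4.1 A Sample Bound That Does Not Depend on $\rho$

Without a bound on $\rho$, no fixed grid is guaranteed to contain an SOSP. Random points can be used instead, because the upper bound on the Hessian forces the SOSPs to have substantial volume. Let
$$\mu=\min\Big\{\frac\gamma2,\frac{\alpha^2}{16\Delta}\Big\},\quad R=\sqrt{\frac\Delta\mu},\quad K=3\Big(1+\frac M\mu\Big),\quad \kappa=\max\Big\{\frac G\alpha,\frac M\gamma\Big\}.$$

**Lemma 4.** *Under Assumptions 1 and 2, the $(\alpha/2,\gamma/2)$-SOSPs of $L(\cdot,D)$ fill at least a $K^{-p}$ fraction of the ball of radius $3R$ around $w^0$.*

**Algorithm 1** Private Random Search

**Input:** $D,\epsilon,\alpha,\gamma,w^0$ and a failure probability $\zeta\in(0,1)$.

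1. Draw $J=\lceil K^p\ln(2/\zeta)\rceil$ independent uniform points from the ball of radius $3R$ around $w^0$.
2. Give each point the score $h(w,D)=\max\{\|\nabla L(w,D)\|/\alpha,\ -\lambda_{\min}(\nabla^2L(w,D))/\gamma\}$.
3. Output one of the points with probability proportional to $\exp(-\epsilon n\,h(w,D)/(4\kappa))$.

**Theorem 1.** *Under Assumption 2, Algorithm 1 is $\epsilon$-DP.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 outputs an $(\alpha,\gamma)$-SOSP with probability at least $1-\zeta$ if $n\ge\frac{8\kappa}\epsilon\ln\frac{2J}\zeta$. This threshold is*
$$O\Big(\frac1\epsilon\Big(\frac G\alpha+\frac M\gamma\Big)\Big(p\ln K+\ln\frac1\zeta\Big)\Big).$$

*Remark 1.* Linear dependence on $p$ is usual under pure DP. For convex ERM and for first-order stationarity, allowing $\delta>0$ reduces it to about $\sqrt p$. The next result shows that this does not happen here.

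### 4.2 A Linear Lower Bound

**Theorem 3.** *There are absolute constants $c,p_0>0$ such that the following holds. For all $p\ge p_0$ and $G,M,\Delta>0$, there is a loss that satisfies Assumptions 1 and 2 for every dataset, has a Lipschitz Hessian, and has the property below.*

*Let $0<\epsilon\le1$, $0<\gamma\le10^{-7}M$, $1\le\nu\le\ln p$ and*
$$\delta\le\frac{e^{-\nu}}{200\min\{n,\ p/\epsilon\}}.$$
*Suppose an $(\epsilon,\delta)$-DP algorithm outputs a point $w$ with $\lambda_{\min}(\nabla^2L(w,D))\ge-\gamma$ with probability at least $1/10$, on every dataset $D$ of size $n$. Then*
$$n\ge c\,\frac{\nu}{\ln p}\cdot\frac{pM}{\gamma\epsilon}.$$

Taking $\nu=\ln p$ gives $n\ge cpM/(\gamma\epsilon)$ when $\delta\le\epsilon/(200p^2)$. Taking $\nu=1$ loses only a factor $\ln p$ and covers all $\delta\le1/(600n)$. Together with Theorem 2, we obtain the following.

**Corollary 1.** *Fix $G,M,\Delta,\alpha>0$ and $0<\gamma\le10^{-7}M$. For $p\ge p_0$, $\epsilon\le1$ and $0\le\delta\le\epsilon/(200p^2)$, the sample complexity of DP-SOSP is $\Theta(p/\epsilon)$.*

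*Remark 2.* With the same parameters fixed, $O(\sqrt{p\ln(1/\delta)}/\epsilon)$ samples suffice to reach gradient norm $\alpha$ with constant probability [2]. At $\delta=\epsilon/(200p^2)$ this gives the separation stated in the introduction. When $G/\alpha\le M/\gamma$, Theorems 2 and 3 also match in $M/\gamma$, up to the factor $\ln K$. Since $G$ is arbitrary in Theorem 3, the lower bound holds even when every point has gradient norm at most $\alpha$.

The key idea is a chain of functions at increasing scales. Each function has negative curvature except in a region where the next one lies below it. The minimum of the chain then has negative curvature everywhere outside the last region, which has exponentially small volume.

Each data owner holds the chain with a few links deleted at random, along with some decoy chains. The chain is so long that some link is deleted by all owners. The part beyond that link cannot be told apart from a decoy that all owners happen to share. Privacy prevents the algorithm from locating a deleted link or a decoy, and hence also from locating the end of the true chain.

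**Pieces.** Let $m=\lfloor p/2\rfloor$, and let $I_0,I_1$ be disjoint sets of $m$ coordinates. Put
$$\Lambda=4\cdot10^4,\qquad \eta=\frac1{200},\qquad \phi(t)=\sqrt{\sin^2t+\eta^2}-\eta.$$
For $i\ge1$ and a *shift* $u\in[0,\pi)^m$, indexed by $I_{i\bmod2}$, define
$$q_i^u(w)=\frac1m\sum_{l\in I_{i\bmod 2}}\phi(2^{-i}w_l-u_l),\qquad B_i(u)=\Big\{w:q_i^u(w)\le\frac13\Big\}.$$
A *piece* of level $i\ge1$, with shifts $(u,u')$ and offset $a\in[0,1]$, is the function
$$f(w)=m4^i\big(100\,q_i^u(w)-20+4\,q_{i+1}^{u'}(w)\big)+a.$$
A piece of level $0$ has a single shift $u'$ and equals $f(w)=4m\,q_1^{u'}(w)+a$.

**Lemma 5.** *Let $f$ be a piece of level $i$.*

*(a) Everywhere, $\nabla^2f\preceq\frac\Lambda2I$ and $\|\nabla f\|\le101\cdot2^i\sqrt m$.*

*(b) If $q_{i+1}^{u'}(z)>1/10$, then $\lambda_{\min}(\nabla^2f(z))\le-1/20$.*

*(c) If $i\ge1$ and $q_i^u(z)>1/4$, then $f(z)>f_0(z)+1$ for every piece $f_0$ of level $0$.*

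*(d) For $i\ge1$, a fixed $w$ and a uniform shift $u$, we have $\mathbb P(w\in B_i(u))\le e^{-m/6}$.*

**Envelopes.** Fix $\tau\in(0,1]$, and let $x$ be a finite non-empty set of pieces. Its smoothed minimum $F_x$ is defined by
$$\sum_{f\in x}\Big(1+\frac{F_x(z)-f(z)}\tau\Big)_+^4=1. \tag{1}$$
Its *envelope* is
$$\Phi_x(w)=\max_z\Big\{F_x(z)-\frac\Lambda2\|z-w\|^2\Big\}, \tag{2}$$
and $z_x(w)$ denotes the maximizer. A piece $f$, whether or not it belongs to $x$, is *relevant to $x$ at $z$* if $f(z)\le\min_{f'\in x}f'(z)+\tau$.

The smoothness of the envelope does not depend on the number of pieces, their scales, or $\tau$.

**Lemma 6.** *Suppose all pieces of $x$ have level at most $t$.*

*(a) The functions $F_x,z_x,\Phi_x$ are well defined, and $\Phi_x$ is $C^3$. Moreover,*
$$\|\nabla^2\Phi_x\|\le\Lambda,\qquad\|\nabla\Phi_x\|\le101\cdot2^t\sqrt m,\qquad\sup\Phi_x-\inf\Phi_x\le110\,m4^t.$$

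*(b) If $i\ge\max\{t,1\}$ and $w\notin B_i(u)$, then $q_i^u(z_x(w))>1/4$.*

*(c) Let $x'$ be another finite set of pieces. If no piece in the symmetric difference of $x$ and $x'$ is relevant to $x$ at $z_x(w)$, then $\Phi_{x'}=\Phi_x$ in a neighborhood of $w$.*

**Chains.** A *random chain of length $S$* is drawn from independent uniform shifts $u_1,\dots,u_{S+1}$ and offsets $a_0,\dots,a_S$. It is the set $C=\{f_0,\dots,f_S\}$, where $f_i$ has level $i$, shifts $(u_i,u_{i+1})$ and offset $a_i$. The piece $f_0$ has the single shift $u_1$.

**Lemma 7.** *For all $p\ge2$ and $S\ge1$ there is a number $\tau=\tau(p,S)\in(0,1]$ such that, with probability at least $0.99$, a random chain $C$ satisfies both of the following.*

*(i) At every $z$, at most $p+1$ pieces of $C$ are relevant to $C$.*

*(ii) $\lambda_{\min}(\nabla^2\Phi_C(w))\le-1/50$ for every $w\notin B_S(u_S)$.*

We call a chain with these two properties *regular*. In Theorem 3, a record is a set of pieces and its loss is a rescaled envelope.

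*Remark 3.* The proof of Theorem 3 uses $S=e^{\Theta(p)}$ levels. The ratio of the largest scale to the smallest is thus doubly exponential in $p$, and we prove no bound on $\rho$ beyond finiteness. The theorem rules out sublinear sample bounds that are uniform in $\rho$. It is consistent with the $\sqrt p\cdot\mathrm{poly}(\rho)$ bound of [11].

### 4.3 A Lower Bound on Scalability

Wang and Xu also give a stochastic version of DP-TR whose running time is polynomial in $p$. Algorithm 1 instead examines $e^{O(p)}$ points for fixed parameters. The same chains show that this cannot be avoided.

**Theorem 4.** *Let $p\ge p_0$, $G,M,\Delta>0$ and $0<\gamma\le10^{-7}M$. There is a distribution over $C^3$ functions $L$, each satisfying the bounds in Assumptions 1 and 2, with the following property. Any randomized algorithm that queries the value, gradient and Hessian of $L$ at no more than $e^{p/30}$ points outputs a point with $\lambda_{\min}(\nabla^2L)\ge-\gamma$ with probability less than $1/10$.*

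## 5 Conclusion

The sample complexity of DP-TR can be made sublinear in the dimension, or independent of the Hessian Lipschitz constant, but not both. With no bound on $\rho$, fixed parameters, and small $\gamma/M$ and $\delta$, privately escaping saddle points takes $\Theta(p/\epsilon)$ samples. It remains open whether a separation from first-order stationarity occurs when $\rho$ is polynomial in $p$. The question of [24] for constant $\rho$ and $\gamma=\sqrt{\rho\alpha}$ is also not resolved by our results.

# Supplementary Material

## A Proofs for Section 4.1

**Proof of Lemma 4.** Write $L=L(\cdot,D)$. Take any $b$ with $\|b-w^0\|\le R$, and let $w$ minimize $L(\cdot)+\frac\mu2\|\cdot-b\|^2$. A minimizer exists because $L$ is continuous and bounded below. Comparing with $w^0$ gives
$$\frac\mu2\|w-b\|^2\le\Delta+\frac\mu2R^2=\frac32\mu R^2.$$
Hence $\|w-b\|\le2R$ and $\|w-w^0\|\le3R$.

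The optimality conditions are $\nabla L(w)=\mu(b-w)$ and $\nabla^2L(w)\succeq-\mu I$. Since $2\mu R=2\sqrt{\mu\Delta}\le\alpha/2$ and $\mu\le\gamma/2$, the point $w$ is an $(\alpha/2,\gamma/2)$-SOSP.

Let $\mathcal G$ be the compact set of all such SOSPs in the ball of radius $3R$. We have shown that the image of $\mathcal G$ under $w\mapsto w+\nabla L(w)/\mu$ contains a ball of radius $R$. This map is $(1+M/\mu)$-Lipschitz, so it multiplies volume by at most $(1+M/\mu)^p$. The ball of radius $3R$ has $3^p$ times the volume of the ball of radius $R$, and the claim follows. ∎

**Proof of Theorem 1.** Replacing a record changes the gradient by at most $2G/n$ and the Hessian by at most $2M/n$ in norm. The smallest eigenvalue is $1$-Lipschitz in the spectral norm, so $h$ changes by at most $2\kappa/n$. The candidate points do not depend on $D$, and Lemma 2 applies. ∎

**Proof of Theorem 2.** By Lemma 4, some candidate has $h\le1/2$, except with probability $(1-K^{-p})^J\le\zeta/2$. Given such a candidate, the probability of selecting a point with $h>1$ is at most $J\exp(-\epsilon n/(8\kappa))\le\zeta/2$. Every point with $h\le1$ is an $(\alpha,\gamma)$-SOSP. ∎

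## B Proofs of the Geometric Lemmas

**Proof of Lemma 5.** We have $0\le\phi\le1$ and $|\phi'|\le1$. With $v=\phi+\eta\ge\eta$, direct differentiation gives
$$\phi''=\frac{\eta^2(1+\eta^2)}{v^3}-v.$$
This is decreasing in $v$. Therefore $\phi''\le1/\eta=200$ everywhere, and $\phi''\le0.026-0.1<-1/20$ wherever $\phi\ge1/10$.

The Hessian of $f$ is diagonal. On $I_{(i+1)\bmod2}$ its entries are $\phi''(2^{-i-1}z_l-u'_l)$. For $i\ge1$, its entries on $I_{i\bmod2}$ are $100\,\phi''(2^{-i}z_l-u_l)$. All other entries are zero. The partial derivatives on these two blocks are at most $2^{i+1}$ and $100\cdot2^i$ in absolute value. This proves (a).

If $q_{i+1}^{u'}(z)>1/10$, some term of this average exceeds $1/10$. The corresponding diagonal entry is at most $-1/20$, which proves (b).

In case (c), $f(z)>5m4^i\ge20m$, while $f_0(z)\le4m+1$.

For (d), $q_i^u(w)$ is an average of $m$ independent variables in $[0,1]$. Since $\phi(t)\ge|\sin t|-\eta$, each has mean at least $2/\pi-\eta>0.63$. Hoeffding's inequality [8] bounds the probability by $\exp(-2m(0.63-1/3)^2)\le e^{-m/6}$. ∎

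**Proof of Lemma 6.** (a) Let $f_{\min}=\min_{f\in x}f$. View the left side of (1) as a function of the unknown value $F_x(z)$. It is continuous, and it is strictly increasing wherever it is positive. It equals $0$ at $f_{\min}(z)-\tau$ and is at least $1$ at $f_{\min}(z)$. So (1) has a unique solution, and
$$f_{\min}-\tau<F_x\le f_{\min}. \tag{3}$$

Put $y_f=(1+(F_x-f)/\tau)_+\in[0,1]$ and $Y=\sum_fy_f^3\ge1$. The function $(\cdot)_+^4$ is $C^3$, so $F_x$ is $C^3$ by the implicit function theorem. The weights $\omega_f=y_f^3/Y$ sum to one, and by (3) they are supported on relevant pieces.

Let $d_f=\nabla f-\nabla F_x$. Differentiating (1) once gives $\nabla F_x=\sum_f\omega_f\nabla f$. Differentiating again and using $y_f^2\ge y_f^3$ gives
$$\nabla^2F_x=\sum_f\omega_f\nabla^2f-\frac3{\tau Y}\sum_fy_f^2\,d_fd_f^T\ \preceq\ \sum_f\omega_f\nabla^2f-\frac3\tau\sum_f\omega_f\,d_fd_f^T. \tag{4}$$

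By Lemma 5(a), $\nabla^2F_x\preceq\frac\Lambda2I$, so the objective in (2) is strongly concave. Its maximizer $z=z_x(w)$ is the unique solution of
$$\nabla F_x(z)=\Lambda(z-w). \tag{5}$$
By the implicit function theorem, $z_x$ is $C^2$, with Jacobian $(I-H/\Lambda)^{-1}$ for $H=\nabla^2F_x(z)$. Also $\nabla\Phi_x(w)=\Lambda(z-w)=\nabla F_x(z)$. Hence $\Phi_x$ is $C^3$, it obeys the stated gradient bound, and
$$\nabla^2\Phi_x(w)=H(I-H/\Lambda)^{-1}. \tag{6}$$
An eigenvalue $\lambda\le\Lambda/2$ of $H$ becomes $\Lambda\lambda/(\Lambda-\lambda)\in(-\Lambda,\Lambda]$. This is the Hessian bound.

Finally, $\inf F_x\le\Phi_x\le\sup F_x$, and every piece takes values in $[-20m4^t,\ 85m4^t]$. With (3), this bounds $\sup\Phi_x-\inf\Phi_x$.

(b) By (5), $\|z_x(w)-w\|\le101\cdot2^t\sqrt m/\Lambda$. The function $q_i^u$ is $(2^{-i}/\sqrt m)$-Lipschitz. Its values at $w$ and $z_x(w)$ therefore differ by at most $101/\Lambda<1/3-1/4$.

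(c) Let $z=z_x(w)$. By (3) and continuity, every piece in the symmetric difference satisfies $f>F_x+\tau$ near $z$. Such pieces contribute zero to (1), so $F_x$ also solves the equation for $x'$ there. By uniqueness, $F_{x'}=F_x$ near $z$.

For $w'$ close to $w$, the point $z_x(w')$ lies in this neighborhood of $z$. It thus solves (5) for $x'$ as well. Hence $z_{x'}(w')=z_x(w')$ and $\Phi_{x'}(w')=\Phi_x(w')$. ∎

**Proof of Lemma 7.** *Choice of $\tau$.* Condition on the shifts. Take $A\subseteq\{0,\dots,S\}$ with $|A|\ge2$, and fix $j\in A$. The pieces indexed by $A$ all agree at $z$ exactly when
$$\big((f_i(z)-a_i)-(f_j(z)-a_j)\big)_{i\in A\setminus\{j\}}=(a_j-a_i)_{i\in A\setminus\{j\}}.$$
The left side is a $C^\infty$ map of $z$ that does not depend on the offsets. The right side has a density. By Lemma 3, almost surely the differential is surjective at every such $z$, for every $A$. In particular, no $p+2$ pieces agree at any point, and two pieces that agree at a point have different gradients there.

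Consider the finitely many functions
$$\max_{i\in A}f_i-\min_{i\in A}f_i\quad(|A|=p+2),\qquad \max\{|f_i-f_j|,\ \|\nabla f_i-\nabla f_j\|\}\quad(i\ne j).$$
They are continuous, periodic in every coordinate, and almost surely positive everywhere. Their common infimum $\sigma^*$ is therefore almost surely positive. Fix a number $\sigma\in(0,1]$ with $\mathbb P(\sigma^*>\sigma)\ge0.99$, and set
$$\tau=\frac{10^{-6}\sigma^2}{p\Lambda}.$$

Assume $\sigma^*>\sigma$. At any point, the values of the relevant pieces lie within $\tau\le\sigma$ of each other. So there are at most $p+1$ of them, which is (i). Their gradients are also pairwise more than $\sigma$ apart.

*Each relevant piece has negative curvature.* Let $w\notin B_S(u_S)$ and $z=z_C(w)$. By Lemmas 6(b) and 5(c), $f_S$ is not relevant at $z$. Let $f_i$ be relevant, so that $i<S$. If $q_{i+1}^{u_{i+1}}(z)\le1/10$, then
$$f_{i+1}(z)\le m4^{i+1}(10-20+4)+1=-24m4^i+1.$$
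But $f_i(z)\ge-20m4^i$, so $f_i(z)>f_{i+1}(z)+\tau$, which contradicts relevance. Lemma 5(b) now gives $\lambda_{\min}(\nabla^2f_i(z))\le-1/20$.

*Smoothing preserves negative curvature.* Suppose first that some piece has weight $\omega_f\ge1-10^{-6}$. Evaluating (4) on a unit eigenvector for its smallest eigenvalue gives
$$\lambda_{\min}(\nabla^2F_C(z))\le-\frac{1-10^{-6}}{20}+10^{-6}\cdot\frac\Lambda2\le-\frac1{40}.$$

Otherwise $1-\sum_f\omega_f^2\ge1-\max_f\omega_f>10^{-6}$, and so
$$\sum_f\omega_f\|d_f\|^2=\frac12\sum_{f,f'}\omega_f\omega_{f'}\|\nabla f-\nabla f'\|^2\ge\frac{10^{-6}\sigma^2}2.$$
Taking the trace in (4) gives $\operatorname{tr}\nabla^2F_C(z)\le p\Lambda/2-3p\Lambda/2=-p\Lambda$. Again the smallest eigenvalue is at most $-1/40$.

The map $\lambda\mapsto\Lambda\lambda/(\Lambda-\lambda)$ is increasing for $\lambda<\Lambda$ and sends $-1/40$ below $-1/50$. So (6) gives (ii). ∎

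## C Proof of Theorem 3

**The loss.** Set
$$s_0=\Big\lfloor\frac p{200\ln p}\Big\rfloor,\qquad\theta=p^{-4},\qquad S=5p^{4s_0}+1,\qquad N=5p^{8s_0},$$
and take $\tau=\tau(p,S)$ from Lemma 7. We choose $p_0$ large enough that $s_0\ge1$ and that the numerical bounds below hold.

The universe $\mathcal X$ consists of a null record $\bot$ and all non-empty unordered sets of at most $(N+1)S+1$ pieces of level at most $S$. Define
$$\ell(w,\bot)=0,\qquad\ell(w,x)=\frac{Mr^2}\Lambda\,\Phi_x(w/r).$$
By Lemma 6(a), $\|\nabla^2\ell\|\le M$ for every $r>0$. We fix $r$ so small that $\|\nabla\ell\|\le G$ and $\sup_w\ell-\inf_w\ell\le\Delta$ for all records. Assumptions 1 and 2 then hold for every dataset.

The third derivatives are also bounded uniformly over $\mathcal X$. Indeed, $\tau$ is fixed, the number of pieces and their derivatives are bounded, $Y\ge1$, and $\|(I-H/\Lambda)^{-1}\|\le2$. Differentiating the identities in (4) and (6) therefore gives a finite $\rho$.

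**A random dataset.** Let $g=\lfloor\nu/\epsilon\rfloor\ge1$ and $n'=\min\{n,s_0g\}$. Split the first $n'$ positions into $s\le s_0$ non-empty groups, of sizes $g_1,\dots,g_s\le g$. Each group belongs to one *owner*. Since $n'\le\min\{n,p/\epsilon\}$, the hypothesis on $\delta$ gives
$$n'e^\nu\delta\le\frac1{200}. \tag{7}$$

Draw independent random chains $C^0,C^1,\dots,C^N$ of length $S$, and write $u_i^k$ for the shifts of $C^k$. We call $C^0$ the *true chain* and the others *decoys*. Each owner independently makes the following independent choices.

- It *selects* each decoy with probability $\theta$.
- For each $0\le k\le N$ and $1\le i\le S$, it *deletes* level $i$ of chain $k$ with probability $\theta$.

The record $x_j$ of owner $j$ is the set of all pieces of the true chain and of its selected decoys that have level at least $1$ and that it has not deleted, together with the level-$0$ piece of $C^0$. A record does not say which chain a piece came from. The dataset $D$ has $x_j$ in all positions of group $j$, and $\bot$ in the remaining $n-n'$ positions.

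Let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm, and put
$$W=\mathcal A(D)/r,\qquad Z=z_{C^0}(W).$$

**How privacy is used.** Condition on all the chains, and let $b_j$ denote the choices of owner $j$. Suppose $E(w,b)$ is an event with $\mathbb P(E(w,b_j))\le\beta$ for every fixed $w$.

Replacing group $j$ by null records changes $g_j$ records and makes the output independent of $b_j$. Apply Lemma 1 for fixed $b_1,\dots,b_s$, and then average. Since $g_j\epsilon\le\nu$, this gives
$$\mathbb P(E(W,b_j))\le e^\nu\beta+g_je^\nu\delta.$$
Summing over $j$ and using $se^\nu\le p^2$ and (7), we obtain
$$\mathbb P\big(E(W,b_j)\text{ holds for some }j\big)\le p^2\beta+\frac1{200}. \tag{8}$$

We now bound the probabilities of four bad events. The first, $E_0$, is that $C^0$ is not regular. By Lemma 7, $\mathbb P(E_0)\le0.01$.

**Step 1: the output avoids deleted pieces.** Let $E_1$ be the event that $C^0$ is regular and some owner has deleted a piece of $C^0$ that is relevant to $C^0$ at $Z$.

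For a regular chain and a fixed $w$, at most $p+1$ pieces are relevant at $z_{C^0}(w)$. So (8) applies with $\beta=(p+1)\theta$, and $\mathbb P(E_1)\le0.01$.

**Step 2: the output avoids decoys.** Say that $w$ *hits* decoy $k$ if
$$w\in B_S(u_S^k)\qquad\text{or}\qquad z_{C^0}(w)\in B_i(u_i^k)\ \text{ for some }1\le i\le S.$$
Let $E_2$ be the event that $W$ hits some decoy.

Condition on the choices of all owners. If no owner selects decoy $k$, its shifts are independent of $(W,Z)$. By Lemma 5(d), the probability that $W$ hits some decoy that nobody selected is at most
$$N(S+1)e^{-m/6}\le35\,e^{0.06p-(p-1)/12}.$$

Now condition instead on the chains. If $w$ hits a decoy, let $k(w)$ be the smallest index that it hits. For fixed $w$, a given owner selects $k(w)$ with probability $\theta$. By (8), the probability that $k(W)$ exists and is selected by some owner is at most $p^{-2}+1/200$.

These two cases cover $E_2$. Hence $\mathbb P(E_2)\le0.01$.

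**Step 3: the output avoids the end of the true chain.** Let $E_3$ be the event $W\in B_S(u_S^0)$.

Let $T$ be the smallest level in $\{1,\dots,S-1\}$ that every owner deletes from $C^0$. It fails to exist with probability $(1-\theta^s)^{S-1}\le e^{-5}$. Given $T$, let $k^*$ be the first decoy that every owner selects and from which every owner deletes level $T$. It fails to exist with probability $(1-\theta^{2s})^N\le e^{-5}$. Let $V$ be the event that both exist.

On $V$, exchange the following variables between chains $0$ and $k^*$:

- the shifts with indices $T+1,\dots,S+1$;
- the offsets at levels $T+1,\dots,S$;
- every owner's deletion choices at levels $T+1,\dots,S$.

The event $\{T=t,\ k^*=k\}$ depends only on the selections and on deletions at levels at most $t$. Conditional on this event, the two exchanged collections are independent and identically distributed, and they are independent of all other variables. The exchange therefore preserves $V$, $T$, $k^*$ and the probability measure.

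The exchange also preserves every record. Pieces below level $T$ use only shifts with index at most $T$, so they are unchanged. The two pieces of level $T$ appear in no record. Pieces above level $T$ trade places together with their deletion choices, and every owner holds both chains.

Thus $D$ is unchanged. With the coins of $\mathcal A$ held fixed, so is $W$. Since $S>T$, the shifts $u_S^0$ and $u_S^{k^*}$ are exchanged. It follows that
$$\mathbb P(E_3\cap V)=\mathbb P\big(V\text{ and }W\in B_S(u_S^{k^*})\big)\le\mathbb P(E_2).$$
Consequently $\mathbb P(E_3)\le0.01+2e^{-5}\le0.03$.

**Step 4: the output has negative curvature.** With probability at least $0.94$, none of $E_0,\dots,E_3$ occurs. Assume this, and compare a record $x_j$ with $C^0$.

Since $E_0$ and $E_1$ do not occur, no piece of $C^0\setminus x_j$ is relevant to $C^0$ at $Z$. Every piece of $x_j\setminus C^0$ comes from a decoy. Since $E_2$ does not occur, Lemma 5(c) shows that none of these is relevant either. By Lemma 6(c), $\Phi_{x_j}=\Phi_{C^0}$ near $W$ for every $j$.

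Since $E_3$ does not occur, Lemma 7(ii) now gives
$$\lambda_{\min}\big(\nabla^2L(\mathcal A(D),D)\big)=\frac{n'}n\cdot\frac M\Lambda\,\lambda_{\min}\big(\nabla^2\Phi_{C^0}(W)\big)\le-\frac{n'}n\cdot\frac M{2\cdot10^6}.$$

Suppose $\mathcal A$ succeeds with probability at least $1/10$ on every dataset. Then success and this inequality occur together with positive probability, so
$$\frac{n'}n\le\frac{2\cdot10^6\,\gamma}M<1.$$
In particular $n'=s_0g$. We have $s_0\ge p/(400\ln p)$ and $g\ge\nu/(2\epsilon)$, and therefore
$$n\ge\frac{s_0g\,M}{2\cdot10^6\,\gamma}\ge c\,\frac\nu{\ln p}\cdot\frac{pM}{\gamma\epsilon}.\qquad∎$$

## D Proof of Theorem 4

Let $Q=\lfloor e^{p/30}\rfloor$, $S=Q+2$ and $\tau=\tau(p,S)$. Draw a random chain $C$ of length $S$. Set $L(w)=\frac{Mr^2}\Lambda\Phi_C(w/r)$, with $r$ chosen as in Section C. The rescaling is fixed, so we may treat the algorithm as querying $\Phi_C$. We may also assume that it makes exactly $Q$ queries.

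Write $C_t=\{f_0,\dots,f_t\}$. Consider a modified run in which the $t$-th query $w_t$ is answered using $\Phi_{C_t}$, and call the output $w_{Q+1}$. The point $w_t$ depends only on the algorithm's coins and on $C_{t-1}$. It is therefore independent of $u_i$ for every $i>t$. By Lemma 5(d),
$$w_t\notin B_i(u_i)\qquad\text{for all }1\le t\le Q+1\text{ and }t<i\le S, \tag{9}$$
except with probability at most $(Q+2)^2e^{-m/6}$. This is at most $0.01$ for large $p$.

Assume (9). By Lemmas 6(b) and 5(c), no piece of $C\setminus C_t$ is relevant to $C_t$ at $z_{C_t}(w_t)$. Lemma 6(c) then gives $\Phi_C=\Phi_{C_t}$ near $w_t$. By induction on $t$, the real run agrees with the modified run. Its output thus lies outside $B_S(u_S)$.

If $C$ is also regular, the smallest Hessian eigenvalue of $L$ at the output is at most $-M/(2\cdot10^6)<-\gamma$. The algorithm therefore succeeds with probability at most $0.02$. ∎
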